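# Distributed Constraint Optimization with Flocking from Disconnected Positions: The Optimal Assembly Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order agents in $\mathbb R^n$, $n\ge2$, with limited sensing range are to form one flock whose velocity minimizes the sum of their private convex costs. Each agent must keep its velocity in a private compact convex set. No connectivity is assumed at any time. The agents know their number and indices, share a clock and coordinate axes, and exchange messages within range. Their sets contain a common ball of radius $\varepsilon$ and unknown location. First, a protocol with bounded inputs is given that solves the problem from all initial positions, preserving links and separation up to a prescribed tolerance. A fixed number of agents starting within distance $D$ assemble by time $D^n\exp(C\varepsilon^{1-n})$. Then, it is proved that for large $D$ every protocol, even a randomized one, needs time of order $D^n\exp(c\varepsilon^{1-n})$ in the worst case. For sets of bounded curvature, $\varepsilon^{1-n}$ is replaced by $\varepsilon^{(1-n)/2}$. This bound is attained with the same guarantees for two agents, and for any number of point agents if links may be dropped. Finally, an explicit example shows the size of the effect.

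## 1. Introduction

In distributed optimization, agents minimize a sum of functions of which each agent knows one term. Nedić et al. [1] treated local constraint sets by a projected subgradient method. Lin et al. [2] and Rahili and Ren [3] developed continuous-time algorithms with signum coupling. Yang, Zhang, and Chen [4] joined this subject to flocking. In their problem the decision variable is the velocity of a moving group, and each agent has its own cost and its own velocity constraint set. The group should reach the optimal velocity while staying connected and avoiding collisions. Their theorem assumes that the proximity graph is connected at all times.

Hypotheses of this kind are usual in flocking. Tanner et al. [5] assumed connectivity along the motion. Savla et al. [6] and Su et al. [7] preserved connectivity that is present initially. Olfati-Saber [8] brought scattered agents together with a reference trajectory known to all of them.

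Disconnected starting positions belong to rendezvous theory [9]. Pelc and Yadav [10] and Bouchard et al. [11] gave gathering algorithms for agents of limited visibility in the plane. Those agents can wait and can retrace their steps. In the problem of [4], an agent whose constraint set omits zero can do neither, and it does not know which of its velocities the others can match. Blind rendezvous on private sets of radio channels [12] has a similar information pattern, but a radio can change channels freely. Here an agent's position records all the velocities it has tried, and we show that this multiplies the cost of successive trials. We know of no earlier solution of the problem of [4] from disconnected positions, and of no lower bound on the time it requires.

This paper makes three contributions, in the model of Section 3. Firstly, we solve the problem with no connectivity hypothesis, provided that the constraint sets contain a common ball of radius $\varepsilon$. Secondly, for a fixed number of agents and a large initial diameter $D$, we determine the worst-case assembly time: up to a constant factor, it is
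$$D^n\exp\big(\Theta(\varepsilon^{1-n})\big).$$
Thirdly, we show that bounded curvature of the sets halves the power of $\varepsilon$, for two agents, or for any number of point agents allowed to drop links.

The proofs use the average velocity $x(t)/t$ and the time $\log t$. In these variables the agents move in the Funk geometry of their constraint sets [13]. Searching in velocity space is an old idea in the pursuit of a fleeing target [14]. The main new ingredient is a schedule, optimal in length up to a constant, that makes two arbitrary overlapping convex bodies select the same point at the same time.

Section 2 gives notation and lemmas. Section 3 states the problem and the algorithm. Section 4 contains the theorems and their proofs, Section 5 gives an example, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* Throughout, $n\ge2$ and $N\ge2$. The closed Euclidean ball is $B(q,r)$, and $\mathbb B=B(0,1)$. The standard basis is $e_1,\dots,e_n$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line; $C_r$ may also depend on $r$. The projection onto a closed convex set $K$ is $P_K$, and its normal cone at $w$ is $\operatorname{Nor}_K(w)$. The componentwise sign $\operatorname{Sgn}$ takes the value $[-1,1]$ at zero.

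For compact convex $K$, the *depth* of $q$ is $d_K(q)=\operatorname{dist}(q,\mathbb R^n\setminus K)$. If $d_K(q)>0$, fix a unit vector $\nu_K(q)$ pointing to a nearest boundary point. It is an outer normal there, so
$$\nu_K(q)\cdot(q'-q)\le d_K(q)\qquad(q'\in K).\tag{1}$$
We call $K$ *$r$-round* if $K=A+r\mathbb B$ with $A$ nonempty, compact, and convex.

A *route in $K$* is a continuous, piecewise $C^1$ curve $y(\tau)$ with
$$y+y'\in K.\tag{2}$$
Equivalently, the motion $t\mapsto t\,y(\log(t/t_0))$ has velocity in $K$. Routes can be concatenated, and a route can rest at any point of $K$.

The first lemma is essentially the formula for the Funk distance [13].

**Lemma 1.** *Let $\lambda>0$ and $q+\lambda(q-y_0)\in K$. Then a route in $K$ runs along the segment from $y_0$ to $q$ in time $\log(1+1/\lambda)$. In particular, if $d_K(q)>0$, the segment can be traversed in time $\log(1+\|q-y_0\|/d_K(q))$.*

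*Proof.* Put $w=q+\lambda(q-y_0)$ and $y(\tau)=w+e^{-\tau}(y_0-w)$. Then $y+y'=w$, and $y=q$ when $e^\tau=1+1/\lambda$. For the last claim take $\lambda=d_K(q)/\|q-y_0\|$. $\square$

The next lemma covers the lattice points near a boundary by few lines. Its proof combines Dudley's subdivision of a convex surface [15] with Minkowski's theorem.

**Lemma 2.** *Let $K\subset\mathbb B$ be compact and convex, and let $0<h\le\delta\le1$. The points $q\in h\mathbb Z^n$ with $0<d_K(q)\le2\delta$ lie on at most $C\delta^{(n-1)/(2n)}h^{1-n}$ lines.*

*Proof.* For such a point write $\nu=\nu_K(q)$ and $\bar q=q+d_K(q)\nu$. Then $\bar q+\nu\in\partial(K+\mathbb B)$. This surface is the image of $\partial B(0,2)$ under the nonexpansive map $P_{K+\mathbb B}$. It is therefore a union of $C\delta^{(1-n)/2}$ pieces of diameter at most $\sqrt\delta$.

If $q$ and $q'$ correspond to the same piece, then
$$\|\bar q-\bar q'\|^2+\|\nu-\nu'\|^2+2\nu\cdot(\bar q-\bar q')+2\nu'\cdot(\bar q'-\bar q)\le\delta .$$
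All four terms are nonnegative. Hence $\|q-q'\|\le5\sqrt\delta$ and $|\nu\cdot(q-q')|\le5\delta$. So the points of one piece lie in $q+Q$, where $Q$ is a centered box of half-width $5\delta$ along $\nu$ and $5\sqrt\delta$ along its other axes.

Put
$$\mu=\operatorname{vol}(Q)^{1/n}/(2h)=5\delta^{(n+1)/(2n)}/h .$$
The closed box $\mu^{-1}Q$ has volume $(2h)^n$. By Minkowski's theorem it contains a nonzero $b\in h\mathbb Z^n$. A line of direction $b$ through a lattice point of $q+Q$ contains at least $\mu$ lattice points of $q+2Q$. Since $Q\supset B(0,h)$, the box $q+2Q$ contains at most $C\mu^n$ lattice points. Thus $C\mu^{n-1}$ parallel lines suffice for one piece. Multiplying by the number of pieces gives the claim. $\square$

**Lemma 3** (see [16, 17]). *(i) Let $\Psi$ be proper, lower semicontinuous, and convex on a Euclidean space. From each point where $\partial\Psi\ne\emptyset$, the inclusion $\dot w\in-\partial\Psi(w)$ has a unique global, locally absolutely continuous solution. Along it $\Psi$ is nonincreasing, and $-\dot w$ is almost everywhere the element of least norm of $\partial\Psi(w)$.*

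*(ii) If finitely many closed convex sets have a common interior point, the normal cone of their intersection is the sum of their normal cones.*

## 3. Problem Formulation

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad v_i(t)\in\Omega_i,\qquad i=1,\dots,N.\tag{3}$$
Units are chosen so that the sensing radius and the speed bound are both 1. Agents $i$ and $j$ are neighbors when $\|x_i-x_j\|<1$. As in [4], the desired velocity solves
$$\text{minimize } f(v)=\sum_{i=1}^Nf_i(v)\quad\text{over }\ \Omega=\bigcap_{i=1}^N\Omega_i .\tag{4}$$
The optimal value is denoted by $f^*$.

**Assumption 4.** Each $\Omega_i\subset\mathbb B$ is compact and convex and contains $v_i(0)$. The set $\Omega$ contains a ball $B(v^\circ,\varepsilon)$ with $\varepsilon>0$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, with $\|\nabla f_i\|\le1$ on $\mathbb B$. The initial positions have diameter at most $D$, where $D\ge1$.

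**Definition 5.** A *protocol* is a measurable rule for choosing inputs that respect (3), using the following information. Agent $i$ knows $i$, $N$, $\varepsilon$, $\Omega_i$, $f_i$, the time, and its own velocity in common axes. It measures the relative positions and velocities of its neighbors. It has memory, and it can exchange and relay messages with neighbors without delay. It has no other information. In particular, it is not given $v^\circ$, $D$, or its absolute position.

**Definition 6.** A protocol *assembles the optimal flock by time $T$* if, for $t\ge T$, the neighbor graph is connected and all agents have one velocity $v(t)$, which converges to a solution of (4). It is *$\eta$-safe* if, for all $i,j$ and $t\ge s$,
$$\|x_i(s)-x_j(s)\|<1-\eta\ \Longrightarrow\ \|(x_i-x_j)(t)-(x_i-x_j)(s)\|\le\eta .\tag{5}$$

Under (5), a link that has once been shorter than $1-\eta$ is never lost. Also,
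$$\|x_i(t)-x_j(t)\|\ge\min\{\|x_i(0)-x_j(0)\|,\,1-\eta\}-\eta .$$
For example, if all initial distances are at least $d\le2/3$ and $\eta\le d/2$, then all distances stay at least $d/2$.

**Definition 7.** A *$\rho$-sweep of length $L$* is a rule with three inputs: a compact convex $K\subset\mathbb B$ containing a ball of radius $\rho$, a color in $\{0,1\}$, and a point $y_0\in\mathbb B$. It returns a route in $K$ on $[0,L]$ that starts at $y_0$ and ends in $K$, with the following property. Suppose that $K_0\cap K_1$ contains a ball of radius $\rho$. Then, for any starting points, the route of $K_0$ with color 0 and the route of $K_1$ with color 1 rest at one point $q$ during a common interval of length $2\rho$, and $d_{K_0}(q)\ge\rho/4$.

We now give the algorithm. Fix $0<\eta\le1/3$ and put
$$\Delta=1/\lceil3/\eta\rceil,\qquad \rho=\varepsilon/2,\qquad \ell=\lceil\log_2N\rceil .$$
Multiples of $\Delta$ are called *ticks*. Fix a $\rho$-sweep of length $L\ge1$, and let $t_k=\lceil e^L\rceil^k$ for $k\ge0$.

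There is a constant $C_1\ge1$ such that, for every $R\ge1$, some closed polygon through 0 of length at most $C_1R^n/4$ passes within $1/4$ of every point of $B(0,R)$. Define the scanning radius $D_k=(t_k\rho^2/C_1)^{1/n}$.

**(A1) Merging.** Initially each agent is a group. At every tick, groups joined by links shorter than $1-\Delta$ are merged. A single agent uses the set $K_G=\Omega_i$. In a larger group $G$, each member reports which points of $\mathbb B\cap\frac{\varepsilon}{2n}\mathbb Z^n$ lie in its set, and $K_G$ is the convex hull of the points accepted by all. A lattice cube has diameter at most $\varepsilon/2$, so
$$B(v^\circ,\rho)\subset K_G\subset\bigcap_{i\in G}\Omega_i .\tag{6}$$

**(A2) Input.** After the mergers at a tick $s$, each group selects a command $w\in K_G$. Its members apply
$$u_i(t)=\frac{w-v_i(s)}{\Delta},\qquad s\le t<s+\Delta .\tag{7}$$
Let $\xi_i(t)$ be the integral over $[0,t]$ of the commands received by agent $i$.

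**(A3) Search.** At time $t_k$, let $i$ be the least index in $G$. The color of $G$ is the binary digit of $i-1$ in position $k\bmod\ell$. Let $y$ be the route that the sweep assigns to $K_G$, this color, and $y_0=\xi_i(t_k)/t_k$. Extend it by resting. The group plans the displacement
$$\xi^*(t)=t\,y(\log(t/t_k))+\varphi(t),\qquad t_k\le t\le t_{k+1}.\tag{8}$$

The term $\varphi$ vanishes unless the color is 0 and $D_k\ge1$. In that case, consider each interval $j\rho\le\tau\le(j+1)\rho$, $j\in\mathbb Z$, on which $y$ rests at a point of depth at least $\rho/4$. It lasts at least $t_k\rho$ in real time. During it, $\varphi$ runs around the polygon for $R=D_k$ at speed at most $\rho/4$. Elsewhere $\varphi=0$.

Thus $\dot\xi^*\in K_G$. The command at a tick $s$ is $(\xi^*(s+\Delta)-\xi^*(s))/\Delta$, which lies in $K_G$ by convexity. Before $t_0$, and from a merger until the next time $t_k$, a group uses any fixed command in $K_G$.

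**(A4) Optimization.** One tick after a group reaches $N$ members, its agents fix their current neighbor sets $\mathcal N_i$ and switch to
$$u_i\in-\frac{4N}{\varepsilon}\sum_{j\in\mathcal N_i}\operatorname{Sgn}(v_i-v_j)-\nabla f_i(v_i)-\frac{2N}{\varepsilon}\,\partial\operatorname{dist}(v_i,\Omega_i).\tag{9}$$

*Remark 8.* Law (9) is the law of [4] without its potential term, read as a differential inclusion; see also [2]. Separation is provided by (7) instead. The use of index digits to break symmetry is standard in rendezvous. No cost function is ever transmitted.

## 4. Main Theorem and Convergence Analysis

**Theorem 9.**

*(a) Let Assumption 4 hold and let $0<\eta\le1/3$. With a suitable sweep, algorithm (A1)–(A4) is an $\eta$-safe protocol with $\|u_i\|\le7/\eta$. It assembles the optimal flock by a time*
$$T\le D^n\exp\big(C\varepsilon^{1-n}\log^2N\big),\tag{10}$$
*and $f(v(t))-f^*\le2N/(t-T)$ for $t>T$.*

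*(b) Let $0<\varepsilon\le1/6$ and $D\ge D_0(n,N)$. Consider any protocol, possibly randomized, unsafe, unbounded in input, and informed of $D$. There is an instance satisfying Assumption 4 on which, with probability at least $1/2$, agent 1 has no neighbor up to time*
$$\frac cN\,D^n\exp\big(c\,\varepsilon^{1-n}\big).\tag{11}$$

The second theorem treats round sets and the dependence on $N$.

**Theorem 10.**

*(a) Theorem 9(b) holds with $\varepsilon^{(1-n)/2}$ in place of $\varepsilon^{1-n}$ when all the sets are required to be balls of radius $1/3$.*

*(b) If $N=2$ and both sets are $r$-round for a known $r$, then Theorem 9(a) holds with*
$$T\le D^n\exp\big(C_r\varepsilon^{(1-n)/2}\big).\tag{12}$$

*(c) Let Assumption 4 hold, and do not require (5). For every $N$, a protocol with bounded inputs assembles the optimal flock by time $D^n\exp(C\varepsilon^{1-n})$. If all sets are $r$-round for a known $r$, the bound (12) is attained. For almost all initial positions, no two agents ever occupy the same point.*

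We prove Theorem 9(a) in three steps: construction of a sweep, assembly analysis, and convergence of the velocity. The lower bounds and the rest of Theorem 10 follow.

*Proof of Theorem 9(a).*

**Step 1: for $0<\rho\le1$ there is a $\rho$-sweep of length at most $C\rho^{1-n}$.**

The sweep consists of two *tours* and a bounded number of *passes*. Each has a duration that does not depend on $K$, and a route that finishes early rests.

*Tours.* Put $h=\rho/(4n)$. Every point is within $\rho/4$ of $h\mathbb Z^n$. Hence $K$ contains a lattice point of depth at least $3\rho/4$. Fix one and call it the anchor. By Lemma 1, it can be reached from any point of $\mathbb B$ in time $\log(1+8/\rho)$.

We construct a route that visits every lattice point of depth at least $\rho/4$. Split these points into layers $\delta\le d_K<2\delta$, where $\delta=2^j\rho/4\le1$ and $j\ge0$. Cover each layer by the lines of Lemma 2. For each line, move to the first point of the layer on it, and then straight to the last. Each move takes at most $\log(1+2/\delta)$. The total time is at most
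$$Ch^{1-n}\sum_\delta\delta^{(n-1)/(2n)}\log(1+2/\delta)\le C\rho^{1-n}.\tag{13}$$
At the first visit to each of the points, insert a rest of length $2\rho$. There are at most $C\rho^{-n}$ points, so the bound keeps its order.

In the first tour, both colors go to their anchors during a common period of length $\log(1+8/\rho)$. Then color 0 follows the route just described while color 1 rests. The second tour is the same with the colors exchanged.

*Passes.* We describe a pass with parameters $\delta,\theta\in(0,1]$ and spacings $h=\theta\delta\le H\le1$, because other values are needed for Theorem 10. In the present step,
$$\delta=\rho,\qquad\theta=1/(4n),\qquad H=h.$$
Put $\kappa=1/(2\sqrt n)$ and $M=\lfloor3/(\theta\kappa)\rfloor+1$. There is one pass for each choice of

- a direction $e=e_a$, or $e=e_a+e_b$ with $a<b$;
- two signs $\sigma_0,\sigma_1\in\{\pm1\}$;
- a residue modulo $M$.

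Consider the lattice of points
$$q=hke+Hz,\qquad k\in\mathbb Z,\quad z\in\mathbb Z^n,\quad z_a=0 .$$
For $H=h$ it is $h\mathbb Z^n$. Call $z$ the *column* of $q$. Points of $\mathbb B$ have $\|z\|_\infty\le2/H$. List these columns as $z_0,\dots,z_J$, with consecutive entries at distance 1. Then $J\le CH^{1-n}$.

For a set $K$ of color $\chi$, call $q$ *marked* if $k$ has the chosen residue and
$$\delta/4\le d_K(q)\le3\delta,\qquad \sigma_\chi\,\nu_K(q)\cdot e\ge\kappa .\tag{14}$$
Let $q,q'$ be marked, and name them so that $\sigma_\chi(k'-k)\ge0$. Then (1) gives
$$\kappa h|k'-k|\le3\delta+H\|z'-z\|.$$
By the choice of $M$, each column contains at most one marked point. Moreover, if the columns of $q$ and $q'$ are $m\ge1$ places apart in the list, then
$$\|q-q'\|\le C\theta^{-1}Hm .\tag{15}$$
With the present parameters, Lemma 1 shows that either point can be reached from the other in time $C_2m$, where $C_2$ depends only on $n$.

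Give column $z_j$ the window of length 2 that starts at time $\log(1+8/\delta)+(C_2+2)j$ of the pass. Windows $m$ places apart are separated by at least $C_2m$. Hence a route can rest at every marked point throughout the window of its column. The windows do not depend on $K$, and all passes together last at most $C\rho^{1-n}$.

*The meeting property.* Suppose that $K_0\cap K_1$ contains a ball of radius $\rho$. The sets $K_\chi^-=\{d_{K_\chi}\ge\rho/2\}$ are intersecting compact convex sets with nonempty interiors. If one contains the other, the anchor of the smaller has depth at least $\rho/2$ in both $K_0$ and $K_1$. One of the tours then gives the required meeting.

Suppose that neither contains the other. Then $\partial K_0^-$ has a point outside $K_1^-$, since $K_0^-$ is the convex hull of its boundary. It also has a point in $K_1^-$, since $K_1^-$ is connected and meets both $K_0^-$ and its complement. As $n\ge2$, the surface $\partial K_0^-$ is connected. It therefore meets $\partial K_1^-$. A lattice point $q$ within $\rho/4$ of an intersection point has depth in $[\rho/4,3\rho/4]$ in both $K_0$ and $K_1$.

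Write $\nu=\nu_{K_0}(q)$ and $\nu'=\nu_{K_1}(q)$. Choose $a,b$ with $|\nu_a|\ge2\kappa$ and $|\nu'_b|\ge2\kappa$. If $|\nu'_a|\ge\kappa$, take $e=e_a$. Otherwise, if $|\nu_b|\ge\kappa$, take $e=e_b$. In the remaining case $a\ne b$, and we take $e=e_a+e_b$. In every case $|\nu\cdot e|\ge\kappa$ and $|\nu'\cdot e|\ge\kappa$. So $q$ is marked for both sets in some pass, and both routes rest at $q$ in the same window. This completes Step 1.

**Step 2: safety and assembly.**

Under (7), $v_i$ moves along a segment in $\Omega_i$, and $\|u_i\|\le2/\Delta\le7/\eta$. Suppose that two agents are in one group at a tick. Their relative velocity, of norm at most 2, falls linearly to zero by the next tick. It stays zero afterward, because they receive the same commands; Step 3 shows that this continues under (9). Their relative position therefore changes by at most $\Delta$ from that tick on. In particular, the links that cause mergers persist, so each group stays connected and can relay its messages.

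If $\|x_i(s)-x_j(s)\|<1-\eta$, the relative position changes by at most $2\Delta$ before the next tick. The distance is then below $1-\Delta$, so the two agents are in one group. The total change is at most $3\Delta\le\eta$. This proves (5).

Summing the displacements produced by (7) gives, at every tick,
$$x_i(t)=x_i(0)+\xi_i(t)+\tfrac\Delta2\big(v_i(0)-v_i(t)\big).\tag{16}$$

Let $D_k\ge D$. Consider two groups present at time $t_k$, with colors 0 and 1 and least indices $i$ and $j$. We claim that at least one of them takes part in a merger during $(t_k,t_{k+1}]$.

Suppose not. Then $\xi_i$ and $\xi_j$ agree with their plans (8) at all ticks of this interval. By (6) and Definition 7, the two routes rest at one point for a time $2\rho$. This period contains a whole interval on which the first group runs around its polygon. At some moment, therefore, the difference of the two plans is within $1/4$ of $x_j(0)-x_i(0)$. The plans are 1-Lipschitz. At an adjacent tick in $(t_k,t_{k+1}]$, formula (16) gives
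$$\|x_i-x_j\|\le\tfrac14+4\Delta<1-\Delta,\tag{17}$$
because $\Delta\le1/9$. So the groups merge, which proves the claim.

Now take $\ell$ consecutive sweeps with $D_k\ge D$. Two groups that are unchanged throughout would have different colors in one of these sweeps. Hence at most one group is unchanged. If there were $g$ groups at the start, at most $\lceil g/2\rceil$ remain. After $\ell^2$ sweeps, one group remains.

The first $k$ with $D_k\ge D$ has $t_k\le\lceil e^L\rceil C_1D^n\rho^{-2}$. Thus (A4) begins at a time
$$T\le C_1D^n\rho^{-2}\lceil e^L\rceil^{\ell^2+1}+\Delta .\tag{18}$$
With Step 1, this gives (10).

**Step 3: convergence to an optimal velocity.**

At time $T$ the graph is connected and the agents have one velocity in $\Omega$. Let $w$ solve
$$\dot w\in-\tfrac1N\nabla f(w)-\operatorname{Nor}_\Omega(w)\tag{19}$$
from that velocity. We show that $v_1=\dots=v_N=w$ solves (9).

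By Lemma 3(i), for almost every $t$ the vector $\zeta=-N\dot w-\nabla f(w)$ is the projection of $-\nabla f(w)$ onto the cone $\operatorname{Nor}_\Omega(w)$. Hence $\|\zeta\|\le N$ and $\|\dot w\|\le1$. By Lemma 3(ii), $\zeta=\sum_i\zeta_i$ with $\zeta_i\in\operatorname{Nor}_{\Omega_i}(w)$. Since $B(v^\circ,\varepsilon)\subset\Omega_i$,
$$\varepsilon\sum_i\|\zeta_i\|\le\sum_i\zeta_i\cdot(w-v^\circ)\le2N .$$
As $\partial\operatorname{dist}(w,\Omega_i)=\operatorname{Nor}_{\Omega_i}(w)\cap\mathbb B$, we obtain $\zeta_i\in(2N/\varepsilon)\,\partial\operatorname{dist}(w,\Omega_i)$.

The vectors $b_i=\dot w+\nabla f_i(w)+\zeta_i$ sum to zero, and $\sum_i\|b_i\|\le4N/\varepsilon$. Route them along a spanning tree, so that each edge carries the sum of the $b_i$ on one of its sides. This gives vectors $s_{ij}=-s_{ji}\in[-1,1]^n$ with
$$-\frac{4N}{\varepsilon}\sum_{j\in\mathcal N_i}s_{ij}=b_i .$$
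So $v_i=w$ solves (9). Since (9) is the subgradient flow of a finite convex function of $(v_1,\dots,v_N)$, this solution is the only one. Relative positions are constant along it, and $\|u_i\|\le1$.

For every solution $v^*$ of (4), convexity and (19) give
$$\frac{d}{dt}\,\frac12\|w-v^*\|^2\le-\frac{f(w)-f^*}{N}.$$
Since $f(w)$ is nonincreasing, $(t-T)(f(w(t))-f^*)\le2N$. Every accumulation point of $w$ is thus optimal. The distance from $w$ to such a point is nonincreasing, so $w$ converges. $\square$

*Proof of Theorems 9(b) and 10(a).* We choose an instance at random. For Theorem 9(b), let $p=n-1$ and
$$\Omega_1=\mathbb B,\qquad\Omega_j=B(q,\varepsilon)\quad(j\ge2),\tag{20}$$
where $q$ is uniform in $B(0,1/2)$. For Theorem 10(a), let $p=(n-1)/2$ and
$$\Omega_1=B(0,\tfrac13),\qquad\Omega_j=B\big((\tfrac23-2\varepsilon)\omega,\tfrac13\big)\quad(j\ge2),\tag{21}$$
where $\omega$ is a uniform unit vector. In both cases $\Omega$ contains a ball of radius $\varepsilon$. Take $f_i(v)=\|v\|^2/2$, and let $v_i(0)$ be the center of $\Omega_i$.

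Put $x_1(0)=0$ and $x_j(0)=Z+o_j$ for $j\ge2$. Here the $o_j$ are fixed, 1-separated points of $B(0,D/4)$, and $Z$ is independent and uniform in that ball.

Fix the random choices of the protocol. Run agent 1 and the team $\{2,\dots,N\}$ separately, each as if the other were out of range. The true motion agrees with this one until the first contact, so it suffices to bound the probability of contact in the separate runs. In these runs, $x_1$ does not depend on $q$, $\omega$, or $Z$, and the displacements of the team do not depend on $Z$.

*Early contact.* Contact with agent $j$ before time $s_0$ requires $Z$ to lie within distance 1 of a curve of length at most $2s_0$ that does not depend on $Z$. The probability of any contact before $s_0$ is therefore at most $CN(1+s_0)/D^n$. With $s_0=c_0D^n/N$, a small $c_0$, and large $D$, this is at most $1/4$.

*Contact during $[s,2s]$.* Put $y(t)=x_1(t)/t$ and $\varepsilon_s=2\varepsilon+D/s$. We have $x_j(t)-x_j(0)\in t\Omega_j$ and $\|x_j(0)\|+1\le D$. So contact at a time $t\in[s,2s]$ implies $\operatorname{dist}(y(t),\Omega_j)\le D/s$.

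In case (20), $q$ is then within $\varepsilon_s$ of the curve $y([s,2s])$. Since $\|\dot y\|\le2/t$, that curve has length at most 2. The probability is at most $C\varepsilon_s^{\,n-1}$.

In case (21), we get $\omega\cdot y(t)\ge1/3-\varepsilon_s$. The function $t/3-\omega\cdot x_1(t)$ is nondecreasing, so
$$\omega\cdot y(s)\ge\tfrac13-2\varepsilon_s .\tag{22}$$
As $\|y(s)\|\le1/3$, it follows that $\|\omega/3-y(s)\|^2\le4\varepsilon_s/3$. The probability is at most $C\varepsilon_s^{(n-1)/2}$.

Summing over $s=2^ks_0$, $0\le k<J$, we obtain in both cases
$$\Pr(\text{contact by time }2^Js_0)\le\tfrac14+CJ\varepsilon^p+C(D/s_0)^p.\tag{23}$$
Since $n\ge2$, the last term is at most $1/8$ for $D\ge D_0(n,N)$. The middle term is at most $1/8$ for $J=\lfloor c\varepsilon^{-p}\rfloor$. Averaging over the random choices of the protocol, we find one instance on which contact by time $2^Js_0$ has probability at most $1/2$. $\square$

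*Proof of Theorem 10(b).* By (18), it suffices to construct a $\rho$-sweep for $r$-round sets of length at most $C_r\rho^{(1-n)/2}$. Indeed, when $N=2$ only single agents search. For $\rho\ge r/4$, Step 1 already gives such a sweep.

Let $\rho<r/4$. First run the sweep of Step 1 for the radius $r/4$. Then, for each $\delta=2^j\rho<r/4$ with $j\ge0$, run all passes with
$$h=\theta\delta,\qquad H=\theta\sqrt\delta ,$$
where $\theta>0$ is small in terms of $n$ and $r$.

*The passes are feasible.* Write $K=A+r\mathbb B$ and $g=\operatorname{dist}(\cdot,A)^2$. Points of $A$ have depth at least $r$. At interior points of $K$ outside $A$,
$$d_K(q)=r-\sqrt{g(q)},\qquad\nu_K(q)=(q-P_Aq)/\sqrt{g(q)}.\tag{24}$$
The function $\|\cdot\|^2-g$ is a supremum of affine functions and hence convex. Therefore
$$g\big(q'+\lambda(q'-q)\big)\le g(q')+\lambda\big(g(q')-g(q)\big)+\lambda(1+\lambda)\|q'-q\|^2 .\tag{25}$$
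Let $q,q'$ be marked points whose columns are $m$ places apart. Then (14), (15), and (24) give
$$g(q')\le r^2-r\delta/4,\qquad g(q')-g(q)\le6r\delta,\qquad\|q'-q\|^2\le C_r\delta m^2 .$$
So (25) is at most $r^2$ for $\lambda=1/(C_rm^2)$ with $C_r$ large enough. By Lemma 1, the move from $q$ to $q'$ takes at most $\log(1+C_rm^2)\le C_rm$. The windows of Step 1 can thus be used, with $C_2$ depending on $r$. The passes at scale $\delta$ last at most $C_r\delta^{(1-n)/2}$, and the sum over $\delta$ has the required order.

*The routes meet.* Let $K_\chi=A_\chi+r\mathbb B$ have a common ball of radius $\rho$. Choose a closest pair $a_0\in A_0$, $a_1\in A_1$, with midpoint $\bar y$. Put $\delta_*=r-\|a_1-a_0\|/2$. By (24), the center of the common ball is within $r-\rho$ of both $A_0$ and $A_1$, so $\delta_*\ge\rho$. Also $B(\bar y,\delta_*)\subset K_0\cap K_1$. If $\delta_*\ge r/4$, the initial sweep gives a meeting.

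Otherwise choose the scale with $\delta\le\delta_*<2\delta$. Let $\nu$ be the unit vector along $a_1-a_0$, and choose $e=e_a$ with $|\nu_a|\ge2\kappa$. By choosing first the column and then $k$, we find a lattice point $q$ with
$$\|q-\bar y\|\le C\theta\sqrt\delta,\qquad|\nu\cdot(q-\bar y)|\le\theta\delta .$$
Since $\nu\cdot(q-a_0)\le\operatorname{dist}(q,A_0)\le\|q-a_0\|$, this distance differs from $r-\delta_*$ by at most $C_r\theta\delta$. Since $P_{A_0}\bar y=a_0$ and projections are nonexpansive, $\|\nu_{K_0}(q)-\nu\|\le C_r\theta$. The same holds for $K_1$, with $-\nu$ in place of $\nu$. The constants in this paragraph do not depend on $\theta$. For small $\theta$, the point $q$ is therefore marked for both sets in one pass. $\square$

*Proof of Theorem 10(c).* Take $\Delta=1/9$. Use (A2) and (A3), with the appropriate sweep, but never merge. Color each agent by the parity of its index.

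An agent's *record* consists of its index, its accepted lattice points from (A1), and its initial position relative to that of the holder of the record. At every tick, neighbors exchange all the records they hold. They convert the positions using their own displacements and their measured relative position.

Divide the sweeps into consecutive pairs. Call a pair *good* if its first scanning radius is at least 1 and at least the diameter of the initial positions. By the argument for (17), any two agents of different colors are neighbors at some tick in each sweep of a good pair. At its end, everyone holds all $N$ records. An agent holding all records can decide whether a pair is good. So all agents recognize the end $t$ of the first good pair, and they stop searching simultaneously.

From the records and (6), they compute the same $q$ with $B(q,\rho)\subset\Omega$. Fix distinct points $o_1,\dots,o_N\in B(0,1/4)$, and put $t'=(1+\lceil4/\rho\rceil)t$. On $[t,t')$, agent $i$ uses the command
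$$q+\frac{tq-\xi_i(t)+x_1(0)-x_i(0)+o_i-\frac\Delta2v_i(0)}{t'-t}.\tag{26}$$
The initial diameter is at most $t$, so the numerator has norm at most $4t$. Hence the command lies in $\Omega$. Each agent then uses the command $q$ for one tick.

By (16), at $T=t'+\Delta$ all velocities equal $q$ and $x_i-x_j=o_i-o_j$. The agents now apply (9), and Step 3 applies. Moreover, $T\le CD^n\rho^{-3}\lceil e^L\rceil^4$, which gives both time bounds.

To treat collisions, fix the stopping time and all data except the initial positions. For $s<T$,
$$x_i(s)-x_j(s)=a(s)\big(x_i(0)-x_j(0)\big)+b_{ij}(s),$$
where $a$ and $b_{ij}$ are Lipschitz and do not depend on the initial positions. By (7) and (26), $a$ equals 1 up to time $t$ and first vanishes at $T$. A collision thus requires $x_i(0)-x_j(0)$ to lie on the locally Lipschitz curve $-b_{ij}/a$. This curve has measure zero because $n\ge2$, and there are only countably many stopping times. $\square$

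*Remark 11 (the margin need not be known).* For every $\gamma>0$, an $\eta$-safe protocol that is not given $\varepsilon$ assembles the optimal flock by time $D^{n+\gamma}\exp(C_{n,\gamma}\varepsilon^{1-n}\log^2N)$.

To see this, use one guess $\hat\varepsilon\le1$ for each round of $\ell^2$ sweeps. A round multiplies time by at most $\exp(C_3\ell^2\hat\varepsilon^{1-n})$, for some $C_3\ge1$. For a round starting at time $t$, choose
$$\hat\varepsilon^{1-n}=\max\{1,\ \beta\log t/(C_3\ell^2)\},$$
where $0<\beta\le1$ and $(n+\beta)(1+\beta)^2\le n+\gamma$. Each group recomputes $K_G$ in every round, refining its lattice if necessary until $K_G$ has an interior point. It holds a fixed command if $K_G$ contains no ball of radius $\hat\varepsilon/2$. In (9), the radius of a ball in the final $K_G$ replaces $\varepsilon$.

A round starting at $t$ ends by $e^{C_3\ell^2}t^{1+\beta}$. By Step 2, it leaves one group if $\hat\varepsilon\le\varepsilon$ and $t\hat\varepsilon^2\ge4C_1D^n$. Since $1/\hat\varepsilon\le\max\{1,\log t\}$, both conditions hold once
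$$t\ge t_*=C_{n,\beta}D^{n+\beta}\exp(C_3\ell^2\varepsilon^{1-n}/\beta).$$
Hence $T\le e^{3C_3\ell^2}t_*^{(1+\beta)^2}+\Delta$, as claimed.

*Remark 12 (two hypotheses that cannot be dropped).* A nonempty intersection is not enough. With $\varepsilon=0$ in (20), the bound (23) holds for all $J$. So on some instance there is never a contact, with probability at least $1/2$, although an informed agent 1 could catch any other agent.

Knowledge of $N$ is also needed. Suppose that a deterministic protocol that is not told the team size works for both $N$ and $N+1$ agents. Take $N$ agents with sets $\mathbb B$ and unique optimal velocity $e_1$. Add an agent with the set $B(0,1/2)$. Until contact, the first $N$ agents move as if they were alone, so their velocities tend to $e_1$. If the added agent starts far enough away in the direction $-e_1$, it never reaches them.

## 5. Example

Take two vehicles in the plane with the sets (21), each starting with the velocity at the center of its set. They have the same maximal airspeed, and the second has a drift whose direction $\omega$ is unknown to the first. Let $x_1(0)=0$ and $x_2(0)=2\omega$, so that they start only two sensing radii apart.

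Their greatest closing speed along $\omega$ is $2\varepsilon$. No contact is possible before $s_0=1/(2\varepsilon)$. Fully informed vehicles with large enough inputs make contact arbitrarily soon after $s_0$.

Now take any deterministic protocol, and put $y(t)=x_1(t)/t$. Contact at time $t$ requires $\omega\cdot y(t)\ge1/3-2\varepsilon$. If $t\in[s,2s]$, the argument for (22) gives $\omega\cdot y(s)\ge1/3-4\varepsilon$. The path of the first vehicle before contact does not depend on $\omega$. So each doubling of time serves only an arc of directions of length at most $2\arccos(1-12\varepsilon)$.

Consequently, for every integer $J<\pi/\arccos(1-12\varepsilon)$, some direction gives no contact up to time $2^Js_0$.

| Margin $\varepsilon$ | Time with full information | Worst-case time with private sets, at least |
|---|---|---|
| $10^{-2}$ | $50$ | $50\cdot2^{6}$ |
| $10^{-3}$ | $500$ | $500\cdot2^{20}$ |
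| $10^{-4}$ | $5000$ | $5000\cdot2^{64}$ |

## 6. Conclusion

Constrained optimal flocking can be achieved with no connectivity hypothesis by indexed, communicating agents that know their number, share a clock and axes, and have a common ball of feasible velocities. For a fixed team and a large initial diameter, the optimal worst-case time is of order $D^n\exp(\Theta(\varepsilon^{1-n}))$. This measures what a connectivity assumption supplies when velocity constraints are private. Two questions about safe protocols remain open: whether the factor $\log^2N$ in (10) can be removed, and whether (12) can be attained for more than two agents.
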